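\documentclass[11pt]{amsart}
\usepackage[hmargin=0.9in,height=8.8in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Near-optimal stopping with the fewest points]{Near-optimal stopping with the fewest points: sharp bounds for L\'evy processes with regular points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a discounted optimal stopping problem, we ask how many points a set must contain for stopping at the first visit to it to be $\eps$-optimal from every initial state. Consider a real L\'evy process with exponent $\psi$, not compound Poisson, whose points are regular for themselves. For every continuous nonnegative reward with compact support, we show that the number of points needed is at most of order $\int \re\,(1+\eps\psi(\xi))^{-1}d\xi$. For every such reward that is nonzero and $C^2$, this order is exact. Our points lie in the true stopping region. They are produced by the greedy algorithm of Egami and Koike followed by one backward pass. The upper bound has a version for Feller processes in duality with continuous resolvent densities. If the process is symmetric, or is a L\'evy process satisfying a scaling condition of index greater than one, the same bound controls the number of greedy steps. In particular, with a Gaussian component, the duality gap after $n$ steps is $O(n^{-2})$ for every reward as above. Under the scaling condition and for nonzero $C^2$ rewards with compact support, we also find the exact order of the number of stopping half-lines needed over a finite horizon.
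\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Optimal stopping; Duality gap; Greedy algorithms; Rate of convergence; L\'evy processes; Capacity.}

\section{Introduction}

\subsection{Problem setting and our goal}
Let $X$ be a Feller process, possibly killed, on a locally compact separable metric space $E$. Fix a discount rate $r>0$ and a nonnegative reward $g\in\mathcal C_0(E)$. The value function and the stopping region are
\[
v(x)=\sup_\tau \E_x[e^{-r\tau}g(X_\tau)],\qquad \Gamma=\{x: v(x)=g(x)\}.
\]
For a finite set $A$, let $H_Ag(x)$ be the payoff of stopping at the first entry into $A$. We call $A$ \emph{$\eps$-optimal} if $H_Ag\ge v-\eps$ on all of $E$.

Egami and Koike \cite{EK} attach to a set $A\subset\Gamma$ the \emph{duality gap}
\[
D(A)=\sup_E\,(g-H_Ag).
\]
They observe that the maximizers of $g-H_Ag$ again belong to $\Gamma$. When points are regular for themselves, they show that repeatedly adding these maximizers closes the gap in the limit. A countable part of $\Gamma$ can thus do the work of the whole region. They give no rate of convergence.

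Our goal is to determine the size of the smallest $\eps$-optimal set, and to compute a set of that order of size. For a real L\'evy process with $\E_0e^{i\xi X_t}=e^{-t\psi(\xi)}$, the answer is given by
\begin{equation}\label{eq:N}
\N(\eps)=\frac1{2\pi}\int_\R\re\frac{1}{1+\eps\psi(\xi)}\,d\xi .
\end{equation}

\subsection{Our motivation and contributions}
For one-dimensional diffusions, optimal stopping reduces to finding a concave majorant \cite{DK}. A concave function on an interval is approximated to order $n^{-2}$ by $n$ chords, whether or not it is smooth. When the process jumps in both directions, this geometry is lost. We show that its quantitative content survives, with concavity replaced by a capacity estimate. Our results are as follows.

\begin{enumerate}
\item[(i)] For every process satisfying Assumption A below and every $g$, the algorithm of \cite{EK} followed by one backward pass returns a $2\eps$-optimal subset of $\Gamma$. Its size is bounded in terms of a capacity and the diagonal of the resolvent, with an absolute constant (Proposition \ref{prop:main}). For L\'evy processes and compactly supported $g$, the bound is $O(\N(\eps))$. No symmetry, scaling or smoothness is assumed.
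\item[(ii)] If $X$ is symmetric, or is a L\'evy process satisfying the scaling condition (S), the number of steps of the original algorithm obeys a bound of the same order (Proposition \ref{prop:steps}). For general processes this fails, and the backward pass is needed (Section \ref{sec:birth}).
\item[(iii)] Over a finite horizon, $O(\N(\eps))$ stopping half-lines suffice under (S), for compactly supported rewards satisfying a one-sided smoothness condition (R) (Proposition \ref{prop:finite}).
\item[(iv)] For every L\'evy process satisfying Assumption A and every nonzero reward satisfying (R), the order $\N(\eps)$ is necessary over both horizons (Proposition \ref{prop:lower}). In the worst case over rewards, it is also a lower bound for the number of bits, or of continuously chosen parameters, in any description of the infinite-horizon value function (Proposition \ref{prop:width}).
\end{enumerate}
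Two questions remain open. We do not know the number of greedy steps for L\'evy processes outside the two classes in (ii). Over a finite horizon, the size of our final rule is optimal, but we do not claim that our bound on the number of steps is.

The closest earlier results come from approximation theory. For undiscounted Brownian motion on an interval, the algorithm of \cite{EK} is the chord rule for a concave function. Rote \cite{Rote} proved its $O(n^{-2})$ rate, which matches Dudley's bound for convex sets in the plane \cite{Dudley}. For a symmetric process, the algorithm is $f$-greedy interpolation \cite{SW} with the Green function as kernel. Rates for that method were obtained in \cite{WSH, SWH} by Hilbert space arguments, which require a symmetric kernel. On finite chains, the same selection rule appears in assortment optimization \cite{DGSY}, and random sets with controlled mean hitting times are constructed in \cite{AG}.

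Our backward pass adapts the two-pass proof, presented in \cite{Bondy}, of the theorem of Chv\'atal and Lov\'asz \cite{CL} that every directed graph has a semi-kernel. Here the arcs are replaced by hitting probabilities of an auxiliary chain. The chain is killed at a rate that charges both for elapsed time and for the loss caused by waiting.

Section \ref{sec:prelim} contains the preliminaries and Section \ref{sec:main} the algorithm and its analysis. Section \ref{sec:finite} treats the finite horizon, Section \ref{sec:lower} the lower bounds, and Section \ref{sec:examples} examples. A Fourier estimate is deferred to the Appendix.

\section{Preliminaries}\label{sec:prelim}
Write $T_A=\inf\{t\ge0:X_t\in A\}$, $H^q_Af(x)=\E_x[e^{-qT_A}f(X_{T_A})]$ and $H_A=H_A^r$. ``Excessive'' means $r$-excessive. We use two classical facts: a $q$-excessive $f$ satisfies $f\ge H^q_Af$, and $v$ is the least excessive majorant of $g$ \cite{Shiryaev}. We write $\|g\|$ for the supremum norm and $\|g\|_K=\max_Kg$. The following is assumed throughout.

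\medskip
\noindent\textbf{Assumption A.} There are a Hunt process $\hat X$, a Radon measure $m$ with full support, and continuous functions $u^q:E\times E\to[0,\infty)$, $q>0$, positive on the diagonal, with these properties. The resolvents of $X$ and $\hat X$ from $x$ are $u^q(x,y)m(dy)$ and $u^q(y,x)m(dy)$, respectively, and
\begin{equation}\label{eq:hit}
u^q(x,y)=u^q(y,y)\,\E_x[e^{-qT_{\{y\}}}]=u^q(x,x)\,\hat\E_y[e^{-qT_{\{x\}}}].
\end{equation}

\medskip
We call $X$ \emph{symmetric} if $u^q(x,y)=u^q(y,x)$. By \eqref{eq:hit}, $u^q(\cdot,y)$ is $q$-excessive and is largest at $y$. The resolvent equation therefore holds at every point, by dominated convergence:
\begin{equation}\label{eq:res}
u^p(x,y)-u^q(x,y)=(q-p)\int u^p(x,z)u^q(z,y)\,m(dz).
\end{equation}

Assumption A holds for every real L\'evy process, other than a compound Poisson process, for which $0$ is regular for $\{0\}$; see \cite[Section II.5]{Bertoin}. Unbounded variation alone is not enough, as the symmetric Cauchy process shows. In the L\'evy case $m$ is Lebesgue measure and $u^q(x,y)=u^q(y-x)$. We then put
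\[
\Phi(q)=u^q(0),\qquad h_q(z)=\frac{u^q(z)}{\Phi(q)}=\E_0[e^{-qT_{\{z\}}}],\qquad \ell(q)=\int h_q(z)\,dz=\frac1{q\Phi(q)} .
\]
Fourier inversion for the even part of $u^q$ gives $\N(1/q)=q\Phi(q)$.

Two further conditions, both for L\'evy processes, are used only where stated.
\begin{enumerate}
\item[(S)] There are $\alpha>1$ and $c_0,\xi_0>0$ such that, for $\xi\ge\xi_0$ and $\lambda\ge1$,
\[
\re\psi(\lambda\xi)\ge c_0\lambda^\alpha\re\psi(\xi)>0\quad\text{and}\quad c_0|\im\psi(\xi)|\le\re\psi(\xi).
\]
\item[(R)] There is $L>0$ such that $e^{-rt}g(X_t)+L\int_0^te^{-rs}ds$ is a submartingale under every $\p_x$.
\end{enumerate}
Condition (S) holds if $\psi(\xi)/\xi^\alpha$ has a finite limit with positive real part as $\xi\to\infty$, for some $\alpha\in(1,2]$. In particular, it holds whenever $X$ has a Gaussian component. It makes $1/(q+\psi)$ integrable, and so implies Assumption A \cite[Section II.5]{Bertoin}. Condition (R) holds, by Dynkin's formula, if $g$ is a maximum of finitely many functions in $C_b^2$.

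For a finite set $F$, let $U_q=(u^q(x,y))_{x,y\in F}$. We identify functions with their restrictions to $F$, and inequalities between matrices are entrywise.

\begin{lemma}\label{lem:matrix}
The matrix $U_q$ is invertible, and $M_q=U_q^{-1}$ has the following properties.
\begin{enumerate}
\item[(a)] $H_F^qf=\sum_{x\in F}u^q(\cdot,x)(M_qf)(x)$ on $E$.
\item[(b)] The off-diagonal entries of $M_q$ are nonpositive, and its row and column sums are nonnegative. If $f$ is $q$-excessive, then $M_qf\ge0$. Moreover,
\[
1/M_q(x,x)\ge u^q(x,x)\big(1-\E_x[e^{-qT_{F\setminus\{x\}}}]\big).
\]
\item[(c)] If $q\ge p>0$, then $M_q\ge M_p$ and $\one^\top M_q\one\le (q/p)\,\one^\top M_p\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:hit} and the strong Markov property, $H_F^qu^q(\cdot,y)=u^q(\cdot,y)$ for $y\in F$. This gives (a) whenever $U_q$ is invertible.

We argue by induction on $|F|$. Let $F'=F\setminus\{x\}$. By (a) for $F'$, the Schur complement of the $F'$-block of $U_q$ is
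\[
s=u^q(x,x)-\big(H^q_{F'}u^q(\cdot,x)\big)(x)\ge u^q(x,x)\big(1-\E_x[e^{-qT_{F'}}]\big)>0 .
\]
Thus $U_q$ is invertible, and block inversion gives $(M_qf)(x)=(f(x)-H^q_{F'}f(x))/s$. This proves (b), except for the column sums. Those follow from the same argument for $\hat X$, whose matrix is $M_q^\top$.

For (c), write $M_q-M_p=M_p(U_p-U_q)M_q$. By \eqref{eq:res}, and by (a) for both processes,
\[
(M_q-M_p)(x,y)=(q-p)\int \hat H^p_F\one_{\{x\}}\cdot H^q_F\one_{\{y\}}\,dm\ge0 .
\]
The sum over $x,y$ is at most $(q-p)\int H_F^p\one\,dm$. This is at most $\frac{q-p}{p}\one^\top M_p\one$, by (a) and $\int u^p(z,y)m(dz)\le1/p$.
\end{proof}

For compact $K$, define $\Capa(K)$ as the supremum of $\one^\top M_r\one$ over finite $F\subset K$. The measure $M_r\one$ has potential $H_F\one\le1$, so it gives mass at most $1/c$ to any set of the form $\{y:u^r(x,y)\ge c\}$. By compactness, $\Capa(K)<\infty$. For a L\'evy process the same argument gives $\Capa(K)\le C(1+\operatorname{diam}K)$.

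In the L\'evy case, Lemma \ref{lem:matrix}(c) with $F=\{0\}$ shows that $q\Phi(q)$ increases in $q$, while $\Phi$ decreases. Hence
\begin{equation}\label{eq:doubling}
\N(\eps)\le\N(\eps/\lambda)\le\lambda\,\N(\eps),\qquad\lambda\ge1 .
\end{equation}

The next lemma is essentially due to \cite{EK}. We include a short proof.

\begin{lemma}\label{lem:gap}
Let $A\subset\Gamma$ be finite, possibly empty. Then $H_Ag$ is continuous and excessive, and $D(A)=\sup(v-H_Ag)$. If $D(A)>0$, then $g-H_Ag$ attains its maximum, and every maximizer lies in $\Gamma$.
\end{lemma}

\begin{proof}
Since $g=v$ on $A$, Lemma \ref{lem:matrix}(a) and (b) show that $H_Ag$ is a nonnegative combination of the functions $u^r(\cdot,x)$. So $H_Ag+D(A)$ is an excessive majorant of $g$, and $g\le v\le H_Ag+D(A)$. This gives the formula for $D(A)$. A positive supremum is attained because $g\in\mathcal C_0$ and $H_Ag\ge0$. At a maximizer, both inequalities are equalities.
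\end{proof}

\section{Main Result}\label{sec:main}

\subsection{A Forward and Backward Algorithm}
Fix $0<\eps<\|g\|$. For a compact set $K$ with $\|g\|_K>\eps$, put
\begin{equation}\label{eq:NK}
q=\frac{2r\|g\|_K}{\eps},\qquad \Phi_K=\max_{x\in K}u^q(x,x),\qquad N_K(\eps)=\Capa(K)\,\frac qr\,\Phi_K .
\end{equation}
For a finite set $F\subset\Gamma\cap K$, define a vector and a matrix on $F$ by
\begin{equation}\label{eq:Q}
\nu=\frac2\eps M_rg,\qquad Q=M_q+\diag(\nu).
\end{equation}
Since $g=v$ on $F$, we have $\nu\ge0$. By Lemma \ref{lem:matrix}, $Q$ is a nonsingular M-matrix with nonnegative row and column sums, and $0\le Q^{-1}\le U_q$. Its principal submatrices also have nonnegative inverses \cite{BP}. This yields the \emph{minimum principle}: if $f\ge0$ on $A\subset F$ and $Qf\ge0$ on $F\setminus A$, then $f\ge0$ on $F$.

The matrix $-Q$ generates a killed Markov chain on $F$. Let $\eta_A(x)$ be the probability that this chain, started at $x$, ever visits $A$. It is the solution of the linear system $\eta_A=1$ on $A$ and $Q\eta_A=0$ on $F\setminus A$. It is increasing and subadditive in $A$.

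Our algorithm has two passes. The first is the algorithm of \cite{EK}, with one maximizer added per step.

\medskip
\noindent\textbf{Forward pass.} Let $A_0=\emptyset$. While $D(A_{j-1})>\eps$, choose a maximizer $x_j$ of $g-H_{A_{j-1}}g$ and set $A_j=A_{j-1}\cup\{x_j\}$. Let $A_n$ be the final set.

\smallskip
\noindent\textbf{Backward pass.} Form $Q$ with $K=\{g\ge\eps\}$ and $F=A_n$. Start from $B=\emptyset$. For $j=n,n-1,\dots,1$, add $x_j$ to the current set $B$ if $\eta_B(x_j)\le1/3$.

\medskip
By Lemma \ref{lem:gap}, all $x_j$ lie in $\Gamma$. They lie in $\{g\ge\eps\}$ because $g(x_j)\ge D(A_{j-1})$. The backward pass uses only the values of $g$, $u^r$ and $u^q$ at these points.

\begin{proposition}\label{prop:main}
Under Assumption A, the forward pass terminates. With $K=\{g\ge\eps\}$, the backward pass returns a set $B\subset\Gamma$ such that
\[
0\le v-H_Bg\le2\eps\quad\text{on }E,\qquad |B|\le6N_K(\eps).
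\]
\end{proposition}

The proof rests on two lemmas, valid for any $K$ and $F$ as in \eqref{eq:NK} and \eqref{eq:Q}. The first says that a point from which the chain easily avoids the other points carries a definite share of a bounded total mass.

\begin{lemma}\label{lem:mass}
For $A\subset F$, the vector $\pi_A=Q\eta_A$ is nonnegative and supported on $A$. It satisfies
\[
\one^\top\pi_A\le\one^\top Q\one\le\frac{2N_K(\eps)}{\Phi_K},\qquad \pi_A(x)\ge\frac{1-\eta_{A\setminus\{x\}}(x)}{\Phi_K}\quad(x\in A).
\]
\end{lemma}

\begin{proof}
On $A$ we have $Q\eta_A\ge Q\one\ge0$, since $\eta_A\le1$ with equality on $A$. The column sums of $Q$ are nonnegative, so $\one^\top\pi_A\le\one^\top Q\one$. By Lemma \ref{lem:matrix}(b) and (c),
\[
\one^\top M_q\one\le\frac qr\Capa(K),\qquad \one^\top\nu\le\frac{2\|g\|_K}{\eps}\Capa(K)=\frac qr\Capa(K).
\]
Adding these gives the first claim.

Let $x\in A$ and $f=Q^{-1}(\pi_A\one_{A\setminus\{x\}})$. Then $f\le\eta_A\le1$, and $Qf=0$ off $A\setminus\{x\}$. The minimum principle gives $f\le\eta_{A\setminus\{x\}}$. Therefore
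\[
1=\eta_A(x)=Q^{-1}(x,x)\pi_A(x)+f(x)\le\Phi_K\pi_A(x)+\eta_{A\setminus\{x\}}(x).\qedhere
\]
\end{proof}

The second lemma connects the auxiliary chain with the stopping problem.

\begin{lemma}\label{lem:compare}
Let $A\subset F$, and let $f$ be excessive with $f=v$ on $A$ and $0\le v-f\le W$ on $F$. Then
\[
v-f\le(W+\eps/2)(1-\eta_A)\quad\text{on }F .
\]
In particular, every point $x_j\in F$ chosen by the forward pass satisfies
\begin{equation}\label{eq:forward}
\eta_{A_{j-1}\cap F}(x_j)\le1/3 .
\end{equation}
\end{lemma}

\begin{proof}
Put $w=v-f$. Since $M_rf\ge0$, we have $M_rw\le M_rg=\eps\nu/2$. Since $M_q-M_r\ge0$ and $M_r\one\ge0$, we have $(M_q-M_r)w\le WM_q\one$. Hence
\[
Qw\le\frac\eps2\nu+WM_q\one+W\nu\le\Big(W+\frac\eps2\Big)Q\one .
\]
Off $A$ we have $Q\one=Q(1-\eta_A)$, and on $A$ both $w$ and $1-\eta_A$ vanish. The minimum principle gives the first claim.

Now take $f=H_{A_{j-1}}g$, $A=A_{j-1}\cap F$ and $W=D(A_{j-1})>\eps$. Lemma \ref{lem:gap} shows that the hypotheses hold and that $w(x_j)=W$. Thus $1-\eta_A(x_j)\ge W/(W+\eps/2)\ge2/3$.
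\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Suppose the forward pass does not terminate. For $i<j$, the function $H_{A_{j-1}}g$ is excessive and equals $g$ at $x_i$. By \eqref{eq:hit},
\[
\eps<D(A_{j-1})\le g(x_j)-g(x_i)\,\frac{u^r(x_j,x_i)}{u^r(x_i,x_i)} .
\]
The points lie in the compact set $K$. Along a convergent subsequence the right-hand side tends to zero, a contradiction.

Next we bound $|B|$. Let $x_j\in B$. By \eqref{eq:forward}, the chain from $x_j$ visits the points of $B$ of smaller index with probability at most $1/3$. By the rule of the backward pass, the same holds for the points of $B$ of larger index. So $\eta_{B\setminus\{x_j\}}(x_j)\le2/3$. Lemma \ref{lem:mass} gives $\pi_B(x_j)\ge1/(3\Phi_K)$, and summing over $B$ yields $|B|\le6N_K(\eps)$.

Finally we bound the error. Every point of $F=A_n$ was either kept or rejected, so $\eta_B\ge1/3$ on $F$. Apply Lemma \ref{lem:compare} with $f=H_Bg$, $A=B$ and $W=\max_F(v-H_Bg)$. We obtain $W\le\frac23(W+\eps/2)$, that is, $W\le\eps$. Since $B\subset F$, we have $H_FH_Bg=H_Bg$. Hence
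\[
v-H_Bg=(v-H_Fg)+H_F(v-H_Bg)\le D(A_n)+W\le2\eps .\qedhere
\]
\end{proof}

\subsection{The Number of Greedy Steps}
Inequality \eqref{eq:forward} separates each point from its predecessors only. We now show that in two large classes this already bounds the number of points.

\begin{proposition}\label{prop:steps}
Let $K$ be compact with $\|g\|_K>\eps$. Suppose that either
\begin{enumerate}
\item[(i)] $X$ is symmetric, or
\item[(ii)] $X$ is a L\'evy process satisfying (S).
\end{enumerate}
Then the forward pass chooses at most $CN_K(\eps)$ points in $K$. In case (i) one may take $C=9/2$. In case (ii), $C$ depends only on $\psi$ and $r$.
\end{proposition}

Case (ii) needs the following estimate, which is proved in the Appendix.

\begin{lemma}\label{lem:fourier}
Assume (S) and put $\beta=1-1/\alpha$. There are $C,c_1>0$, depending only on $\psi$ and $r$, such that for all $p\ge r$,
\begin{align}
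\Phi(\lambda p)&\le C\lambda^{-\beta}\Phi(p)&&\text{for }\lambda\ge1,\label{eq:decay}\\
e^{-ps}\,\E_0[h_p(z-X_s)]&\ge3/4&&\text{for }|z|\le c_1\ell(p),\ \ 0\le s\le c_1/p .\label{eq:near}
\end{align}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:steps}]
Take $F=A_n\cap K$ in \eqref{eq:Q}.

(i) Here $Q$ is symmetric. Let $x_j\in F$, $A=A_{j-1}\cap F$ and $A'=A\cup\{x_j\}$. Then
\[
\one^\top\pi_A=\eta_{A'}^\top Q\eta_A=\eta_A^\top\pi_{A'} .
\]
By Lemma \ref{lem:mass} and \eqref{eq:forward},
\[
\one^\top\pi_{A'}-\one^\top\pi_A=(1-\eta_A(x_j))\,\pi_{A'}(x_j)\ge\frac{4}{9\Phi_K}.
\]
These increments sum to at most $2N_K(\eps)/\Phi_K$, which proves the claim.

(ii) For $p\ge q$, write $U^p\nu(z)=\sum_{y\in F}u^p(y-z)\nu(y)$. We first show that
\begin{equation}\label{eq:onepoint}
\eta_{\{y\}}(x)\ge h_p(y-x)-U^p\nu(x),\qquad x,y\in F .
\end{equation}
Fix $y$, and let $f(x)\le1$ be the right-hand side. Then $M_pf=-\nu$ off $y$. Let $x\ne y$. If $f(x)\le0$, then $Qf^+(x)\le0$ because the off-diagonal entries of $Q$ are nonpositive. If $f(x)>0$, Lemma \ref{lem:matrix}(b) and (c) give
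\[
Qf^+(x)\le M_pf^+(x)+\nu(x)f(x)\le M_pf(x)+\nu(x)\le0 .
\]
The minimum principle now yields $f^+\le\eta_{\{y\}}$, which proves \eqref{eq:onepoint}.

Put $q_k=2^kq$. Assign to $x\in F$ the least $k\ge0$ with $U^{q_k}\nu(x)\le1/4$. Such a $k$ exists by \eqref{eq:decay}. Let $n_k$ be the number of points of class $k$.

If $x_i,x_j$ are of class $k$ and $i<j$, then $|x_i-x_j|>c_1\ell(q_k)$. Otherwise \eqref{eq:near} with $s=0$ and \eqref{eq:onepoint} would give $\eta_{\{x_i\}}(x_j)\ge1/2$, contrary to \eqref{eq:forward}. So the intervals of length $c_1\ell(q_k)$ centered at the points of class $k$ are disjoint.

On the intervals of class $0$ we have $H^q_F\one\ge3/4$. Since $\int H_F^q\one\,dz=\one^\top M_q\one/q$, we obtain
\[
n_0\le\frac4{3c_1}\,\Phi(q)\,\one^\top M_q\one .
\]
Let $x$ be of class $k\ge1$ and let $z$ lie in its interval. The function $U^{q_{k-1}}\nu$ is $q_{k-1}$-excessive, so
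\[
U^{q_{k-1}}\nu(z)\ge h_{q_k}(x-z)\,U^{q_{k-1}}\nu(x)\ge3/16 .
\]
Its integral over $\R$ is $2\,\one^\top\nu/q_k$. Hence
\[
n_k\le\frac{32}{3c_1}\,\Phi(q_k)\,\one^\top\nu .
\]
Summing with \eqref{eq:decay} gives $|F|\le C\Phi(q)\,\one^\top Q\one$, and Lemma \ref{lem:mass} finishes the proof.
\end{proof}

For a L\'evy process, $N_K(\eps)=r^{-1}\Capa(K)\,\N\big(\eps/(2r\|g\|_K)\big)$. With \eqref{eq:doubling} we obtain the following.

\begin{corollary}\label{cor:levy}
Let $X$ be a L\'evy process satisfying Assumption A, and let $g$ have compact support. The two passes produce a $2\eps$-optimal subset of $\Gamma$ with at most $C\N(\eps)$ points. If $X$ is symmetric or satisfies (S), the forward pass takes at most $C\N(\eps)$ steps. The constant $C$ depends only on $\psi$, $r$, $\|g\|$ and the diameter of the support of $g$.
\end{corollary}

\section{Finite-Horizon Case}\label{sec:finite}
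In this section, $X$ is a L\'evy process satisfying (S), and $g$ has compact support and satisfies (R). Fix $T<\infty$ and let
\[
v(t,x)=\sup_{\tau\le T-t}\E_x[e^{-r\tau}g(X_\tau)],\qquad\Gamma=\{(t,x):v(t,x)=g(x)\}.
\]
The function $v$ is continuous, and nonincreasing in $t$. With $Y_s=(t+s,X_s)$ and $\rho=T-t$, the process
\begin{equation}\label{eq:Z}
Z_s=e^{-r(s\wedge\rho)}v(Y_{s\wedge\rho})
\end{equation}
is a bounded right-continuous supermartingale.

As in \cite{EK}, a point $(t',x')$ stands for the half-line $[t',T]\times\{x'\}$, which lies in $\Gamma$ if the point does. For a finite set $S\subset[0,T)\times\R$, let $\tau_S$ be the first time that $Y$ lies on a half-line of $S$ or reaches maturity. Put
\[
V_S(t,x)=\E_x[e^{-r\tau_S}g(X_{\tau_S})],\qquad D(S)=\sup(g-V_S).
\]
The forward pass starts from $S=\emptyset$ and adds one maximizer of $g-V_S$ at a time, until $D(S)\le\eps$. Unlike \cite{EK}, we do not start from the infinite-horizon stopping region, so every rule has a finite description.

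\begin{proposition}\label{prop:finite}
Let $q=4L/(3\eps)\ge r$. The forward pass stops after $O(\eps^{-1}\N(\eps))$ steps. Divide $\R$ into cells of length $c_1\ell(q)$, and keep in each cell only one half-line with the earliest starting time. The resulting set $S'\subset\Gamma$ satisfies
\[
0\le v-V_{S'}\le3\eps\quad\text{on }[0,T]\times\R,\qquad |S'|=O(\N(\eps)).
\]
\end{proposition}

\begin{lemma}\label{lem:finite}
Let $S\subset\Gamma$ be finite and $q\ge r$.
\begin{enumerate}
\item[(a)] We have $D(S)=\sup(v-V_S)$. If $D(S)>0$, then $g-V_S$ attains its maximum, and every maximizer lies in $\Gamma$.
\item[(b)] Let $(t,x)\in\Gamma$. If $S$ contains a point $(t',x')$ with $t'\le t+c_1/q$ and $|x'-x|\le c_1\ell(q)$, then
\[
(v-V_S)(t,x)\le L/q+D(S)/4 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $V_S=\E Z_{\tau_S}$. For a stopping time $\sigma\le\rho$, let $\tau'\ge\tau_S$ be the time at which the rule stops when restarted at $\sigma$. Then
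\[
\E[e^{-r\sigma}V_S(Y_\sigma)]=\E Z_{\tau'}\le V_S(Y_0).
\]
Hence $g\le v\le V_S+D(S)$, and only the existence of a maximizer remains to be shown.

Points are regular for themselves, so for deterministic $\sigma\downarrow0$ we have $\tau'\downarrow\tau_S$ almost surely. Thus, for $t<T$,
\[
V_S(t,x)=\sup_{\lambda>0}\int_0^{T-t}\lambda e^{-(\lambda+r)s}\,\E[V_S(Y_s)]\,ds .
\]
Under (S), $X_s$ has a density. Each integral is therefore a space-time convolution of a bounded function with an integrable one, and is continuous. So $V_S$ is lower semicontinuous for $t<T$. By (R), $g-V_S\le\min\{g,L(T-t)\}$, and a positive supremum is attained.

(b) Put $w=v-V_S$, and let $\sigma$ be an independent exponential time of rate $q$. By the Markov property,
\[
w(t,x)=\E[Z_0-Z_{\tau_S\wedge\sigma}]+\E[e^{-r\sigma}w(Y_\sigma);\,\sigma<\tau_S].
\]
Since $v\ge g$ with equality at $(t,x)$, condition (R) bounds the first term by $L/q$. The second is at most $D(S)(1-\E e^{-q\tau_S})$. The rule stops no later than the first visit to $x'$ after time $(t'-t)^+$. So \eqref{eq:near} gives $\E e^{-q\tau_S}\ge3/4$.
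\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Divide $[0,T]\times\R$ into boxes with sides $c_1/q$ and $c_1\ell(q)$. Suppose a new point falls in the same box as an earlier one. Lemma \ref{lem:finite} then gives $D(S)\le L/q+D(S)/4$, that is, $D(S)\le\eps$, so the pass would already have stopped. Hence each box contains at most one chosen point.

All chosen points lie over the support of $g$, which meets $O(1/\ell(q))=O(\N(\eps))$ cells. This proves the bounds on the number of steps and on $|S'|$.

Let $S$ be the output of the forward pass. At each point of a half-line of $S$, Lemma \ref{lem:finite}(b) applies to $S'$. At maturity, $v-V_{S'}=0$. Since $\tau_S\le\tau_{S'}$,
\[
v-V_{S'}=(v-V_S)+\E[e^{-r\tau_S}(v-V_{S'})(Y_{\tau_S})]\le\eps+\tfrac34\eps+\tfrac14D(S').
\]
Taking the supremum gives $D(S')\le7\eps/3$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
In this section, $X$ is any L\'evy process satisfying Assumption A. The first bound holds for each individual reward. It applies to all sets, whether or not they lie in $\Gamma$.

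\begin{proposition}\label{prop:lower}
Let $T\in(0,\infty]$, let $g\ne0$ satisfy (R), and put $a=(1-e^{-rT})\|g\|$. Let $B\subset\R$ be finite. Consider a rule that stops when $(t,X_t)$ first enters a closed subset of $[0,T]\times B$, and at time $T$ otherwise. If its payoff is at least $v-\eps$ from every initial state, where $0<\eps<a/2$, then
\[
|B|\ge\frac{a}{2L\,\Phi(r)}\;\N\Big(\frac{2\eps}{ra}\Big).
\]
\end{proposition}

\begin{proof}
Define $Z$ by \eqref{eq:Z}, with $\rho=\infty$ if $T=\infty$. From any initial state,
\begin{equation}\label{eq:loss}
Z_0-\E Z_s\le L\int_0^se^{-rt}dt .
\end{equation}
Indeed, let $\tau\le\rho$ be a stopping time and $\tau'=(\tau+s)\wedge\rho$. By the supermartingale property and (R),
\[
\E Z_s\ge\E[e^{-r\tau'}g(X_{\tau'})]\ge\E[e^{-r\tau}g(X_\tau)]-L\int_0^se^{-rt}dt .
\]
Taking the supremum over $\tau$ gives \eqref{eq:loss}.

Start at time $0$ from a maximizer $x^*$ of $g$, so that $Z_0-\E Z_\infty\ge a$. Put $q=ra/(2\eps)>r$. Let $\sigma_0=0$, and let $\sigma_1<\sigma_2<\cdots$ be the times of an independent Poisson process of rate $q-r$. Let $\tau_k$ be the time at which the rule stops when restarted at $\sigma_k$, with $\tau_k=\sigma_k$ if $\sigma_k\ge T$.

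We split the loss over $[\sigma_k,\sigma_{k+1}]$ at $\tau_k$. Since $v\ge g$ and the rule loses at most $\eps$,
\[
\E[Z_{\sigma_k}-Z_{\tau_k\wedge\sigma_{k+1}}]\le\E[Z_{\sigma_k}-Z_{\tau_k}]\le\eps\,\E e^{-r\sigma_k}.
\]
By \eqref{eq:loss} and the lack of memory of the exponential law,
\[
\E[Z_{\tau_k\wedge\sigma_{k+1}}-Z_{\sigma_{k+1}}]\le\frac Lq\,\E[e^{-r\tau_k};\,\tau_k<\sigma_{k+1}\wedge T]\le\frac Lq\sum_{b\in B}\E[e^{-r\sigma_k}h_q(b-X_{\sigma_k})].
\]
Now $\sum_k\E e^{-r\sigma_k}=q/r$. Also, by \eqref{eq:res},
\[
\sum_{k\ge0}\E[e^{-r\sigma_k}u^q(b-X_{\sigma_k})]=u^r(b-x^*)\le\Phi(r).
\]
Summing over $k$ therefore gives
\[
a\le\frac{q\eps}r+\frac{L\,\Phi(r)\,|B|}{q\Phi(q)} .
\]
The first term on the right equals $a/2$, and the claim follows.
\end{proof}

Together with Corollary \ref{cor:levy}, Proposition \ref{prop:finite} and \eqref{eq:doubling}, this answers our question.

\begin{corollary}\label{cor:sharp}
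Let $g\ne0$ have compact support and satisfy (R). As $\eps\downarrow0$, the smallest $\eps$-optimal set has size $\asymp\N(\eps)$. Under (S), the least number of half-lines in an $\eps$-optimal finite-horizon rule is also $\asymp\N(\eps)$.
\end{corollary}

We next consider arbitrary descriptions of the infinite-horizon value function, using the Borsuk--Ulam argument of \cite{DHM}. Let $\mathcal G$ be the set of continuous rewards $g:\R\to[0,1]$ supported in $[-1,2]$, with the supremum norm. We say that a map $P$ on $\mathcal G$ \emph{determines $v$ within $\eps$} if some function of $P(g)$ is uniformly within $\eps$ of the value function of $g$, for every $g\in\mathcal G$.

\begin{proposition}\label{prop:width}
Let $q=1/(2\eps\Phi(r))\ge r$ and $n=\lfloor\N(1/q)/8\rfloor\ge1$. No map with fewer than $2^n$ values, and no continuous map into $\R^{n-1}$, determines $v$ within $\eps$.
\end{proposition}

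\begin{proof}
Choose $2n$ independent uniform points in $[0,1]$. For each point $b$, the sum of $h_q(b'-b)$ over the other points $b'$ has mean at most $2n\ell(q)\le1/4$. By Markov's inequality, there is a set $B$ of $n$ points for which all these sums are at most $1/2$. Lemma \ref{lem:matrix} with $F=B$ gives
\[
M_r(b,b)\le M_q(b,b)\le2/\Phi(q).
\]
Since the row sums of $M_r$ are nonnegative, its operator norm on $\ell^\infty(B)$ is at most $4/\Phi(q)$.

Let $\chi\in\mathcal G$ equal one on $[0,1]$. For $\theta\in[-1,1]^B$, put
\[
v_\theta=\frac1{2n\Phi(r)}\sum_{b\in B}(1+\theta_b)\,u^r(b-\cdot),\qquad g_\theta=\chi v_\theta\in\mathcal G .
\]
Then $v_\theta$ is an excessive majorant of $g_\theta$ and equals $H_Bg_\theta$. So it is the value function of $g_\theta$. If $\|\theta-\theta'\|_\infty=2$, then
\[
\|v_\theta-v_{\theta'}\|\ge\frac{\Phi(q)}{4n\Phi(r)}\ge4\eps .
\]
A map with fewer than $2^n$ values identifies two vertices of the cube. A continuous map into $\R^{n-1}$ identifies two antipodal points of its boundary. In either case, it fails to determine $v$ within $\eps$.
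\end{proof}

\section{Examples}\label{sec:examples}
Here $A_n$ denotes the set after $n$ greedy steps, with the forward pass continued as long as the gap is positive.

\subsection{Jump-diffusions}
If $X$ has a Gaussian component, then (S) holds and $\N(\eps)\asymp\eps^{-1/2}$, whatever the drift and the jumps. Hence $D(A_n)=O(n^{-2})$ for every continuous reward with compact support. For nonzero rewards satisfying (R), no sets of $n$ points achieve a better order.

The example in \cite{EK} is a Kou process with a reward made of two Gaussian peaks. We take any discount rate $r>0$. The support is not compact, so we apply Proposition \ref{prop:steps} to the sets
\[
K_k=\{2^{-k-1}\|g\|\le g\le2^{-k}\|g\|\},\qquad k\ge0 .
\]
Since $\Capa(K_k)=O(\sqrt{k+1})$, the number of steps is at most $C\sum_k\sqrt{k+1}\,(2^{-k}/\eps)^{1/2}=O(\eps^{-1/2})$. With Proposition \ref{prop:lower}, this gives $D(A_n)\asymp n^{-2}$.

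Over a finite horizon, for nonzero compactly supported rewards satisfying (R), the gap after $n$ steps is $O(n^{-2/3})$. The best rule with $n$ half-lines has error of order $n^{-2}$, and Proposition \ref{prop:finite} computes a rule of that order.

\subsection{Processes without a Gaussian component}
Let $g\neq0$ be $C^2$ with compact support. For stable and CGMY processes of index $\alpha\in(1,2)$, with any skewness and drift, (S) holds and $D(A_n)\asymp n^{-\alpha}$.

For a symmetric process with $\psi(\xi)\asymp|\xi|\log^2|\xi|$ at infinity, (S) fails but Proposition \ref{prop:steps}(i) applies. Here $\Phi(q)\asymp1/\log q$, so $D(A_n)\asymp1/(n\log n)$.

For the asymmetric Cauchy process, points are regular and again $\Phi(q)\asymp1/\log q$. Neither case of Proposition \ref{prop:steps} applies. Nevertheless, the two passes produce an $\eps$-optimal set of the smallest possible order, which is $1/(\eps\log(1/\eps))$.

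\subsection{The need for the backward pass}\label{sec:birth}
Let $X$ move on $E=\{1,2,\dots\}$ from $j$ to $j+1$ at rate $2^j$, and be killed at explosion. Assumption A holds with $m(j)=2^{-j}$ and
\[
u^q(i,j)=\prod_{k=i}^j(1+q2^{-k})^{-1}\quad(i\le j),\qquad u^q(i,j)=0\quad(i>j).
\]
The dual moves from $j$ to $j-1$ at rate $2^j$ and is killed on leaving $E$.

Let $g$ decrease strictly to zero. The process never moves down, so $A_n=\{1,\dots,n\}$ and $D(A_n)=g(n+1)$. The greedy algorithm alone can therefore converge arbitrarily slowly. On the other hand, $u^q\le1$, and $u^r(1,j)\ge e^{-r}$ gives $\Capa(K)\le e^r$ for every $K$. By Proposition \ref{prop:main}, the backward pass keeps at most $12e^r\|g\|/\eps$ points, however slowly $g$ decreases.

\appendix
\section{Proof of Lemma \ref{lem:fourier}}
Put $\varphi=\re\psi$. Constants depend only on $\psi$ and $r$. By (S), and because $\psi$ is bounded on $[-\xi_0,\xi_0]$,
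\[
\re\frac1{p+\psi}\asymp\frac1{|p+\psi|}\asymp\frac1{p+\varphi}
\]
uniformly in $\xi\in\R$ and $p\ge r$.

Let $\xi_p$ be the largest $\xi\ge\xi_0$ with $\varphi(\xi)\le p$, and put $\xi_p=\xi_0$ if there is none. Then $\varphi(\xi_p)\ge p$, with equality if $\xi_p>\xi_0$. Condition (S) gives
\[
\varphi\le Cp\ \text{ on }[0,\xi_p],\qquad p+\varphi(\xi_p\theta)\ge cp(1+\theta^\alpha)\ \text{ for }\theta\ge0 .
\]
It follows that $\Phi(p)\asymp\xi_p/p$ and $\ell(p)\asymp1/\xi_p$. The second inequality also gives $\xi_{\lambda p}\le C\lambda^{1/\alpha}\xi_p$. This proves \eqref{eq:decay}.

By Fourier inversion,
\[
\Phi(p)-e^{-ps}\,\E_0[u^p(z-X_s)]=\frac1{2\pi}\int_\R\frac{1-e^{-i\xi z}e^{-s(p+\psi(\xi))}}{p+\psi(\xi)}\,d\xi .
\]
The numerator has modulus at most $|1-e^{-i\xi z}|+|1-e^{-s(p+\psi(\xi))}|$. The first term contributes at most
\[
C\Phi(p)\int_0^\infty\frac{\min\{1,|z|\xi_p\theta\}}{1+\theta^\alpha}\,d\theta .
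\]
The second vanishes for $s=0$. For $0<s\le1/p$, it contributes at most
\[
C\int_\R\min\Big\{s,\frac1{p+\varphi(\xi)}\Big\}d\xi\le C\Phi(1/s)\le C(ps)^\beta\Phi(p).
\]
Since $\alpha>1$, each contribution is at most $\Phi(p)/8$ once $|z|/\ell(p)$ and $ps$ are below a suitable constant $c_1$. Dividing by $\Phi(p)$ gives \eqref{eq:near}. \qed

\end{document}
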